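\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\pref}{\pi_{\mathrm{ref}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{Near-Optimal Query Complexity for\\ Iterative Nash Preference Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nash learning from human feedback (NLHF) aligns a language model by finding the equilibrium of a KL-regularized preference game.
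Nan, Li, Kroer and Lin (2026) showed that an iterative method, ENPO, can explore efficiently with neither a preference model nor a minimax oracle.
Their guarantee needs order $\alpha^{-8}$ preference queries to reach duality gap $\alpha$, and they asked whether optimization oracles alone can give logarithmic regret.
We introduce \emph{Planned Nash Preference Optimization} (PNPO), which makes one query per round and uses only optimization oracles.
Under weaker assumptions, it needs $\widetilde O(\alpha^{-2})$ queries in terms of the complexity measure of ENPO.
In terms of the eluder coefficient of the policy class, it has polylogarithmic regret and needs $\widetilde O(\alpha^{-1})$ queries.
A second method, \emph{Hedged Nash Preference Optimization} (HNPO), keeps a weight for every policy and also attains the optimal dependence on the regularization parameter $\beta$.
Assuming only that a class $\Pi$ of coverability $C$ contains the equilibrium, its regret is $O(C\beta^{-1}\log|\Pi|)$ at all horizons.
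Lower bounds match the rates of HNPO up to logarithmic factors.
\end{abstract}

\section{Introduction}

Large language models are commonly tuned on pairwise comparisons of their responses. When these comparisons contain cycles, no scalar reward explains them. \emph{Nash learning from human feedback} (NLHF)~\cite{munos} avoids rewards by asking for a policy that no other policy beats, after both have paid a KL penalty of strength $\beta$. The methods used at scale are iterative: they compare responses with those of the current policy and fit the next policy directly~\cite{inpo}.

Nan, Li, Kroer and Lin~\cite{nan} proved that such a method may need $e^{\Omega(1/\beta)}$ comparisons unless it explores on purpose, and they designed ENPO to remove this dependence. ENPO has regret $\widetilde O(\sqrt T)$ after $T$ iterations. However, iteration $t$ makes order $t^3$ queries, so the guaranteed gap decays only as the eighth root of the number of queries. Their second method, BENPO, has logarithmic regret with one query per round, but it fits a preference model and calls a minimax oracle. They leave two problems open, which together ask: \emph{can a method that only optimizes over policies have logarithmic regret, and can it do without large batches?}

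The difficulty is that the regression target moves. A label collected against one policy does not estimate win rates against the next, so ENPO relabels its whole history in every iteration. Our starting point is that the \emph{differences} between candidate targets do not move: they are always multiples of log-ratios of policies in the class. A single sampling plan, computed before any label is seen, therefore serves all iterations. We combine this plan with geometrically growing sample sizes, chosen so that the mirror descent inequality telescopes. For optimal rates we replace mirror descent by exponential weights, with a bonus for policies that are far from the current one.

\textbf{Contributions.} Table~\ref{tab} compares the resulting guarantees.
\begin{enumerate}
\item PNPO matches the main bound of~\cite{nan} with $T$ queries in place of order $T^4$, and it needs no bound on log-ratios. With a response-level plan its regret is polylogarithmic (Theorem~\ref{thm:pnpo}). This answers both questions, up to the power of the logarithm.
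\item HNPO has regret bounded independently of the horizon, without mirror descent realizability (Theorem~\ref{thm:cov}). With that assumption, it removes all polynomial dependence on $1/\beta$ from the bound of ENPO (Theorem~\ref{thm:ml}).
\item Both guarantees for HNPO are optimal up to logarithmic factors (Proposition~\ref{prop:lower}). Moreover, no bound in terms of the complexity measure of ENPO can hold under realizability of the equilibrium alone (Proposition~\ref{prop:sep}).
\end{enumerate}

\begin{table}[t]
\centering\small
\caption{Queries sufficient for $\gap_\Pi\le\alpha$, omitting powers of logarithms, including $\log|\Pi|$. Every row assumes $\pi^\star\in\Pi$. Closure is Assumption~\ref{ass:closure} with small $\varepsilon$. The coefficients are defined in Section~\ref{sec:prelim}.}
\label{tab}
\begin{tabular}{llll}
\toprule
Method & Further assumptions & Access to $\Pi$ & Queries\\
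\midrule
ENPO~\cite{nan} & closure, log-ratios $\le V/\beta$ & optimization & $D_1^4V^8\beta^{-16}\alpha^{-8}$\\
Theorem~\ref{thm:pnpo} & closure & optimization & $\min\{D_1\beta^{-2}\alpha^{-2},\,D_2\beta^{-3}\alpha^{-1}\}$\\
Theorem~\ref{thm:cov} & none & weights & $\min\{\bar C\alpha^{-2},\,C\beta^{-1}\alpha^{-1}\}$\\
Theorem~\ref{thm:ml} & closure & weights & $\min\{D_1\alpha^{-2},\,D_2\beta^{-1}\alpha^{-1}\}$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Related work.} The closest work is~\cite{nan}, which extends exploratory preference optimization~\cite{xpo} to games. We know of no later improvement of its main theorem. Given a realizable class of \emph{payoff functions}, $\sqrt T$ regret is due to Ye et al.~\cite{ye}, and logarithmic or polylogarithmic regret is proved in~\cite{wu,nayak,lee,nan}. With such a class, Zhang, Chen and Jiang~\cite{zcj} obtain an offline $1/n$ rate, also for self-play on the fitted payoff, and Kang~\cite{kang} obtains bounded regret for a different, temperature-zero criterion. We assume no class of payoff functions. Tiapkin et al.~\cite{tiapkin} analyze self-play policy gradients, with $\widetilde O(\alpha^{-2})$ queries in the tabular context-free case and $\widetilde O(\alpha^{-4})$ in a contextual case, under regularity conditions on the parametrization. Ji et al.~\cite{ji} identify the square-root and logarithmic regimes for KL-regularized multi-armed bandits.

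Several of our tools are borrowed. Planning exploration without labels is known for contextual bandits~\cite{zanette,pacchiano}. Our one-step inequality adapts the analysis of magnetic mirror descent~\cite{sokota,nan}, and the use of skew-symmetry and curvature to obtain squared errors follows~\cite{lee,zcj}. Exponential weights with importance weighting and an optimistic bonus go back to~\cite{auer} and were applied to dueling bandits in~\cite{dudik}. Fast rates from a Bernstein-type condition are familiar in online learning~\cite{koolen}. Multilevel debiasing is from~\cite{blanchet,asi}, and our selection between two fits is in the spirit of the Scheff\'e test~\cite{devroye}.

\section{Preliminaries and technical background}\label{sec:prelim}

\paragraph{The preference game.}
Prompts $x\sim\rho$ and responses $y$ range over finite sets. The preference function satisfies $P^\star(y\succ y'|x)+P^\star(y'\succ y|x)=1$. The reference policy $\pref$ and the members of a finite class $\Pi$ have full support, and $0<\beta\le1$. Divergences between policies are averaged over $\rho$. Write
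\[
\ip{\nu}{f}=\E_{x\sim\rho}\sum_y\nu(y|x)f(x,y),\qquad
g_\pi(x,y)=\E_{y'\sim\pi(\cdot|x)}P^\star(y\succ y'|x),
\]
and let $r_\pi=\beta\log(\pi/\pref)$ and $R(\pi)=\beta\KL(\pi\|\pref)$. The regularized advantage of $\nu$ over $\pi$ is
\[
M(\nu,\pi)=\ip{\nu}{g_\pi}-\tfrac12-R(\nu)+R(\pi),
\]
which is $J_\beta(\nu,\pi)-\frac12$ in the notation of~\cite{nan}. The game has a unique equilibrium policy $\pi^\star$. It is characterized by being its own best response, that is, by $\pi^\star\propto\pref\, e^{g_{\pi^\star}/\beta}$~\cite{munos,ye}.

In round $t$ the learner deploys a policy $\pi_t$, receives a fresh prompt from $\rho$, selects two responses, and observes \emph{one} preference label. Thus $T$ always counts queries. In our algorithms one of the two responses is drawn from $\pi_t$. As in~\cite{nan}, we set
\[
\Reg_T=\max_{\nu\in\Pi}\sum_{t=1}^TM(\nu,\pi_t),\qquad \gap_\Pi(\pi)=2\max_{\nu\in\Pi}M(\nu,\pi),
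\]
and we write $\gap(\pi)$ when the maximum is over all policies. If $\pi^\star\in\Pi$, regret controls both gaps (Appendix~\ref{app:setup}):
\begin{equation}\label{eq:convert}
\gap_\Pi\Big(\frac1T\sum_{t=1}^T\pi_t\Big)\le\frac{2\Reg_T}{T},\qquad
\sum_{t=1}^T\gap(\pi_t)\le\frac{3\Reg_T}{\beta^2}.
\end{equation}
Like the explorer step of ENPO, our algorithms evaluate exactly those expectations that do not involve $P^\star$. The notation $O(\cdot)$ hides only absolute constants.

\paragraph{Measures of exploration.}
For $z=(x,y,y')$ let $\Delta f(z)=f(x,y)-f(x,y')$, and let $\osc(f)=\max_z|\Delta f(z)|$. A \emph{sampler} $\mu$ draws $x\sim\rho$ and then a pair $(y,y')$ given $x$. Put $\|f\|_\mu^2=\E_\mu(\Delta f)^2$. Let $\mathcal M_1=\{\nu\otimes\nu':\nu,\nu'\in\Pi\}$, let $\mathcal M_2$ be the set of all samplers, and let $\Psi=\{\log(q/q'):q,q'\in\Pi\}$. For $\lambda>0$ and an integer $m\ge1$, define
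\begin{align*}
D_1&=1\vee\max_{\psi_k\in\Psi,\ \mu_k\in\mathcal M_1}\ \sum_{k=1}^m\frac{(\E_{\mu_k}\Delta\psi_k)^2}{\lambda\vee\sum_{s<k}\|\psi_k\|_{\mu_s}^2},\\
D_2&=1\vee\max_{\psi_k\in\Psi,\ z_k}\ \sum_{k=1}^m\frac{\Delta\psi_k(z_k)^2}{\lambda+\sum_{s<k}\Delta\psi_k(z_s)^2}.
\end{align*}
The first is the sequential extrapolation coefficient~\cite{coverage} in the form used for ENPO, at horizon $m$. The second is an eluder coefficient~\cite{russo} of the kind used for BENPO, here for the policy class. We always have $D_1\le2D_2$. Suppose $\Pi$ is log-linear, with $\pi\propto\pref\, e^{\vartheta^\top\phi}$, $\phi\in\mathbb R^d$, $\|\phi\|\le1$ and $\|\vartheta\|\le\sqrt\lambda/4$. Then the elliptical potential lemma gives $D_2=O(d\log(1+m))$.

Finally, the worst-case and average \emph{coverability} of $\Pi$ are
\[
C=\max_xC(x),\qquad \bar C=\E_{x\sim\rho}C(x),\qquad\text{where } C(x)=\sum_y\max_{\pi\in\Pi}\pi(y|x).
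\]
The pair coverability of~\cite{nan} equals $\E_xC(x)^2$, which is at least $\bar C^2$.

\section{Planned Nash preference optimization (PNPO) and query efficiency}

\subsection{Realizability of the equilibrium is not enough}

The mirror descent update with stepsize $\eta$ is $\pi^+\propto\pref^{\eta\beta}\,\pi^{1-\eta\beta}e^{\eta g_\pi}$. We separate two assumptions.

\begin{assumption}[Nash realizability]\label{ass:nash}
$\pref,\pi^\star\in\Pi$.
\end{assumption}

\begin{assumption}[Closure]\label{ass:closure}
There are known $\eta\in(0,1/\beta]$ and $\varepsilon\in[0,1]$ such that, for every $\pi\in\Pi$ with $\KL(\pi^\star\|\pi)>\varepsilon$, some $q\in\Pi$ has $\osc(\log(q/\pi^+))\le\eta\sqrt\varepsilon$.
\end{assumption}

ENPO requires both assumptions, with $q=\pi^+$ exactly (mirror descent realizability). It also requires $|\log(\pi/\pi')|\le V/\beta$ on $\Pi$. We drop the bound on log-ratios. The next result shows that closure cannot also be dropped from a guarantee stated in terms of $D_1$ or $D_2$. It is proved in Appendix~\ref{app:lower}.

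\begin{proposition}\label{prop:sep}
Let $\beta\le1/16$ and $d=\lfloor1/(16\beta)\rfloor$. There is a log-linear class $\Pi$ of dimension $d$, with $|\Pi|=2^d+1$ and $\|\vartheta\|\le1/(4\beta)$, with the following property. For every algorithm that makes $T\le e^{d/8}/16$ queries and outputs $\hat\pi$, some $P^\star$ satisfying Assumption~\ref{ass:nash} has $\E\,\gap_\Pi(\hat\pi)\ge1/10$.
\end{proposition}

\subsection{Planned Nash preference optimization (PNPO)}

PNPO runs in a mode $i\in\{1,2\}$. Mode~1 explores with policies of $\Pi$, as ENPO does. Mode~2 explores with individual responses, as BENPO does. Define the seminorms
\[
[f]_{1,\mu}=|\E_\mu\Delta f|,\qquad [f]_{2,\mu}=\|f\|_\mu,\qquad \|f\|_{(i)}=\max_{\mu\in\mathcal M_i}[f]_{i,\mu}.
\]
We call a maximizing $\mu$ a \emph{witness} for $f$. In mode~2, a witness pairs a maximizer of $f(x,\cdot)$ with a minimizer. The method has three parts.

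\emph{(i) Planning.} Before any query, compute for $k=1,\dots,m$
\begin{equation}\label{eq:plan}
(\psi_k,\mu_k)\in\operatorname*{arg\,max}_{\psi\in\Psi,\ \mu\in\mathcal M_i}\ \frac{[\psi]_{i,\mu}^2}{\lambda+\sum_{s<k}\|\psi\|_{\mu_s}^2},
\qquad\text{and set}\quad\bar\mu=\frac1m\sum_{k=1}^m\mu_k .
\end{equation}

\emph{(ii) Regression.} A \emph{sample from $\mu$ against $\pi$} costs one query. Draw $z=(x,y,y')\sim\mu$ and $y''\sim\pi(\cdot|x)$. With probability $\frac12$ compare $y$ with $y''$ and set $Z=2I-1$. Otherwise compare $y'$ with $y''$ and set $Z=1-2I$. In both cases $I\in\{0,1\}$ indicates that $y''$ lost, so $\E[Z|z]=\Delta g_\pi(z)$. To \emph{fit} a class is to minimize $\sum_j(\Delta f(z_j)-Z_j)^2$ over it. We use the classes
\begin{align*}
\F_1(\pi)&=\{f=r_\pi+\eta^{-1}\log(q/\pi):\ q\in\Pi,\ \osc(f)\le2\},\\
\F_2(\pi)&=\{f=r_q:\ q\in\Pi,\ \KL(q\|\pi)\le\varepsilon,\ \osc(f)\le2\}.
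\end{align*}
Fitting $\F_1(\pi)$ is the usual squared-loss policy update, restricted to a trust region. The class $\F_2(\pi)$ handles policies near $\pi^\star$, about which closure says nothing. The plan does not control differences \emph{between} the two classes, so Algorithm~\ref{alg:est} takes a second sample where their fits disagree most.

\emph{(iii) Update or certificate.} A fit in $\F_1(\pi)$ names the next policy. A fit in $\F_2(\pi)$ certifies that the current policy is accurate enough to be deployed for twice as long. Algorithm~\ref{alg:pnpo} states the full method.

\begin{algorithm}[t]
\caption{$\textsc{Estimate}(\pi,n)$, using $2n$ queries}\label{alg:est}
Take $n$ samples from $\bar\mu$ against $\pi$, and fit $f_1\in\F_1(\pi)$ and $f_2\in\F_2(\pi)$\;
Let $\mu^\circ$ be a witness for $f_1-f_2$ (if a class is empty, skip its fit and let $\mu^\circ=\bar\mu$)\;
Take $n$ new samples from $\frac12(\bar\mu+\mu^\circ)$ against $\pi$\;
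\Return the fit $\hat g\in\F_1(\pi)\cup\F_2(\pi)$ to the new samples\;
\end{algorithm}

\begin{algorithm}[t]
\caption{Planned Nash Preference Optimization (PNPO)}\label{alg:pnpo}
Compute $\bar\mu$ by~\eqref{eq:plan} and set $\pi^{(0)}=\pref$\;
\For{stages $k=0,1,\dots$, stopping as soon as $T$ queries have been made}{
Deploy $\pi^{(k)}$ in every round of this stage, and let $n_k=\lceil(1+\eta\beta/4)^k\rceil$\;
Call $\hat g\gets\textsc{Estimate}(\pi^{(k)},n)$ for $n=n_k,2n_k,4n_k,\dots$ until $\hat g\in\F_1(\pi^{(k)})$\;
Let $\pi^{(k+1)}$ be the policy $q\in\Pi$ with $\hat g=r_{\pi^{(k)}}+\eta^{-1}\log(q/\pi^{(k)})$\;
}
\Return the average of the $T$ deployed policies\;
\end{algorithm}

\subsection{Regret guarantee of PNPO}

Throughout, $T\ge2$, $\delta\in(0,1)$, and
\[
L=\log\frac{4|\Pi|T}{\delta},\qquad \xi=\varepsilon+\frac{\lambda}{m\eta^2}.
\]
Planning costs no queries, so we may take $m=\lceil\lambda T/\eta^2\rceil$. Under the condition $\varepsilon=O(1/T)$ of~\cite{nan}, this gives $T\xi=O(1)$.

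\begin{theorem}\label{thm:pnpo}
Let Assumptions~\ref{ass:nash} and~\ref{ass:closure} hold with $\eta=2\beta/(1+4\beta^2)$. For any $m$ and $\lambda$, with probability at least $1-\delta$, PNPO satisfies
\begin{align*}
\Reg_T&=O\Big(\frac{\sqrt{D_1LT\log T}}{\beta}+T\sqrt{D_1\xi}\Big)&&\text{in mode 1},\\
\Reg_T&=O\Big(\frac{D_2L\log^2T}{\beta^3}+\frac{D_2\,T\xi}{\beta}\Big)&&\text{in mode 2}.
\end{align*}
\end{theorem}

The proof is in Appendix~\ref{app:pnpo}.

\paragraph{Discussion.}
The main theorem of~\cite{nan} takes $\varepsilon=O(1/T)$, $m=T$ and $\lambda=\Theta(V^2L^2/\beta^2)$ with $V\ge1$. It bounds $\frac T2\gap_\Pi$ of the best candidate by a quantity of order $e^{\eta(2V+1)}\eta^{-1}\sqrt{D_1\lambda T}$. With the same $m$ and $\lambda$, and hence the same $D_1$, mode~1 gives $O(\eta^{-1}\sqrt{D_1\lambda T})$. It uses $T$ queries instead of order $T^4$, and its output does not require knowing which iterate is best. The longer plan saves a further factor $V/\beta$ when $D_1$ grows logarithmically in $m$.

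In mode~2 with $T\xi=O(1)$, the regret is $O(D_2\beta^{-3}L\log^2T)$. By~\eqref{eq:convert}, the sum of unrestricted gaps, which is the criterion used for BENPO, is then polylogarithmic as well. Every step of PNPO is a plain maximization or minimization. For that sum BENPO has a better power of $1/\beta$, but it needs a realizable class of preference functions and a minimax oracle.

\section{Hedged Nash preference optimization (HNPO) and optimal rates}

PNPO loses powers of $1/\beta$ because it runs about $\beta^{-2}$ stages and their estimation errors add up. HNPO (Algorithm~\ref{alg:hnpo}) uses nearly unbiased estimates, whose errors average out. Let
\[
H^2(\nu,\pi)=\E_{x\sim\rho}\sum_y\big(\sqrt{\nu(y|x)}-\sqrt{\pi(y|x)}\big)^2
\]
be the squared Hellinger distance. Each policy $\nu$ receives the bonus $\frac\beta8H^2(\nu,\pi_k)$. This is large enough to cover the noise in its estimated advantage over $\pi_k$, and small enough to be paid for by the curvature of the game.

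\begin{algorithm}[t]
\caption{Hedged Nash Preference Optimization (HNPO), with stepsize $\gamma$}\label{alg:hnpo}
Let $w_1$ be uniform on $\Pi_0=\{\nu\in\Pi:R(\nu)\le3/2\}$\;
\For{$k=1,\dots,N$}{
Draw and deploy $\pi_k\sim w_k$\;
Obtain estimates $U_k(\nu)$ of $\ip{\nu-\pi_k}{g_{\pi_k}}$ for $\nu\in\Pi_0$, by~\eqref{eq:iw} or~\eqref{eq:ml}\;
Let $\bar U_k(\nu)$ be $U_k(\nu)$ clipped to $[-\frac1{2\gamma},\frac1{2\gamma}]$\;
Set $w_{k+1}(\nu)\propto w_k(\nu)\exp\big(\gamma[\bar U_k(\nu)-R(\nu)+\frac\beta8H^2(\nu,\pi_k)]\big)$\;
}
\Return $\bar\pi=\frac1N\sum_{k=1}^N\pi_k$\;
\end{algorithm}

The first estimator makes one query per step. Let $\mu_\Pi(y|x)=\max_{\pi\in\Pi}\pi(y|x)/C(x)$. Compare $y\sim\mu_\Pi(\cdot|x)$ with a response from $\pi_k$, let $I$ indicate that $y$ won, and set
\begin{equation}\label{eq:iw}
U_k(\nu)=\frac{\nu(y|x)-\pi_k(y|x)}{\mu_\Pi(y|x)}\Big(I-\frac12\Big).
\end{equation}

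\begin{theorem}[Bounded regret without closure]\label{thm:cov}
Let Assumption~\ref{ass:nash} hold, put $\ell=\log(2|\Pi|/\delta)$, and run HNPO with~\eqref{eq:iw}. If $\gamma=\beta/(512C)$, then with probability at least $1-\delta$,
\[
\Reg_T=O\Big(\frac{C\ell}{\beta}\Big)\qquad\text{simultaneously for all }T.
\]
If $\gamma=\min\{1/6,\sqrt{\ell/(\bar CT)}\}$, then $\Reg_T=O(\sqrt{\bar C\ell T})$ with probability at least $1-\delta$.
\end{theorem}

The second estimator applies under closure, where $C$ may be exponentially larger than $D_1$ and $D_2$. Draw a level $j\in\{1,\dots,J\}$ with probability $2^{-j}$; with the remaining probability set $U_k=0$. Write $\hat g_0=0$, and for $l\ge1$ let $\hat g_l$ denote the output of $\textsc{Estimate}(\pi_k,2^l)$. Compute only $\hat g_j$ and $\hat g_{j-1}$, and set
\begin{equation}\label{eq:ml}
U_k(\nu)=2^j\ip{\nu-\pi_k}{\hat g_j-\hat g_{j-1}}.
\end{equation}

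\begin{theorem}[Near-optimal rates under closure]\label{thm:ml}
Let Assumptions~\ref{ass:nash} and~\ref{ass:closure} hold with any $\eta\in(0,1/\beta]$. Run HNPO with~\eqref{eq:ml} and the parameters in Appendix~\ref{app:hnpo}. With probability at least $1-\delta$, it makes at most $T$ queries and
\begin{align*}
\gap_\Pi(\bar\pi)&=O\Big(\log T\,\sqrt{\frac{D_1L(L+T\xi)}{T}}\Big)&&\text{in mode 1},\\
\gap_\Pi(\bar\pi)&=O\Big(\frac{D_2L(L+T\xi)\log^2T}{\beta T}\Big)&&\text{in mode 2}.
\end{align*}
\end{theorem}

\begin{proposition}[Lower bound]\label{prop:lower}
Let $A\ge4$, $G\ge1$ and $T\ge GA$ be integers, and let $\beta\le1/(16\log A)$. There are a prompt distribution and a log-linear class $\Pi$ of dimension $GA$, with $|\Pi|=A^G+1$ and $C\le A$, with the following property. For every algorithm that makes $T$ queries and outputs $\hat\pi$, some $P^\star$ satisfies Assumptions~\ref{ass:nash} and~\ref{ass:closure} with $(\eta,\varepsilon)=(1/\beta,0)$, and
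\[
\E\,\gap_\Pi(\hat\pi)=\Omega\Big(\min\Big\{\sqrt{\frac{GA}{T}},\ \frac{GA}{\beta T\log A}\Big\}\Big).
\]
\end{proposition}

\paragraph{Discussion.}
On these instances $C\log|\Pi|=O(GA\log A)$. By~\eqref{eq:convert}, the better of the two bounds in Theorem~\ref{thm:cov} is therefore optimal within a factor $O(\log^2A)$ at constant confidence. For $G=1$, $\lambda=\beta^{-2}$ and $m=T$, we have $D_1,D_2=O(A\log T)$ and $T\xi=1$. So the better of the two bounds in Theorem~\ref{thm:ml} is optimal within powers of $L$. The lower bound uses the largest stepsize that Theorem~\ref{thm:ml} permits, and we do not claim it for closure at each fixed smaller stepsize.

\section{Conclusion}

Iterative NLHF can explore efficiently with one comparison per round, and polylogarithmic regret requires neither a preference model nor a minimax oracle. The remaining gap is computational. PNPO uses only optimization oracles, but its dependence on $1/\beta$ is worse than that of HNPO. HNPO is statistically near-optimal, but it stores a weight for every policy. Whether one method can have both advantages is open.

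\begin{thebibliography}{99}\small
\bibitem{asi} H.~Asi, Y.~Carmon, A.~Jambulapati, Y.~Jin, and A.~Sidford. Stochastic bias-reduced gradient methods. \emph{NeurIPS}, 2021.
\bibitem{auer} P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM J. Comput.}, 2002.
\bibitem{blanchet} J.~Blanchet and P.~Glynn. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. \emph{Winter Simulation Conference}, 2015.
\bibitem{devroye} L.~Devroye and G.~Lugosi. \emph{Combinatorial Methods in Density Estimation}. Springer, 2001.
\bibitem{dudik} M.~Dud\'ik, K.~Hofmann, R.~Schapire, A.~Slivkins, and M.~Zoghi. Contextual dueling bandits. \emph{COLT}, 2015.
\bibitem{ji} K.~Ji, Q.~Zhao, H.~Zhao, Q.~Di, and Q.~Gu. Near-optimal regret for KL-regularized multi-armed bandits. arXiv:2603.02155, 2026.
\bibitem{kang} E.~H. Kang. Demystifying the unreasonable effectiveness of greedy alignment methods. arXiv:2604.17207, 2026.
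\bibitem{koolen} W.~Koolen, P.~Gr\"unwald, and T.~van Erven. Combining adversarial guarantees and stochastic fast rates in online learning. \emph{NeurIPS}, 2016.
\bibitem{lee} J.~Lee, M.~Hong, K.-S. Jun, C.~Yun, and S.-Y. Yun. Provably efficient regularized online RLHF with generalized bilinear preferences. arXiv:2602.23116, 2026.
\bibitem{munos} R.~Munos et al. Nash learning from human feedback. \emph{ICML}, 2024.
\bibitem{nan} T.~Nan, X.~Li, C.~Kroer, and T.~Lin. Efficient exploration for iterative Nash preference optimization. arXiv:2606.01382, 2026.
\bibitem{nayak} A.~Nayak et al. Achieving logarithmic regret in KL-regularized zero-sum Markov games. Preprint, 2025.
\bibitem{pacchiano} A.~Pacchiano, J.~Lee, and E.~Brunskill. Experiment planning with function approximation. \emph{NeurIPS}, 2023.
\bibitem{russo} D.~Russo and B.~Van Roy. Eluder dimension and the sample complexity of optimistic exploration. \emph{NeurIPS}, 2013.
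\bibitem{sokota} S.~Sokota et al. A unified approach to reinforcement learning, quantal response equilibria, and two-player zero-sum games. \emph{ICLR}, 2023.
\bibitem{tiapkin} D.~Tiapkin et al. Proximal point Nash learning from human feedback. arXiv:2505.19731, 2025.
\bibitem{wu} D.~Wu, C.~Shi, J.~Yang, and C.~Shen. Greedy sampling is provably efficient for RLHF. \emph{NeurIPS}, 2025.
\bibitem{coverage} T.~Xie, D.~Foster, Y.~Bai, N.~Jiang, and S.~Kakade. The role of coverage in online reinforcement learning. \emph{ICLR}, 2023.
\bibitem{xpo} T.~Xie et al. Exploratory preference optimization: Harnessing implicit $Q^\star$-approximation for sample-efficient RLHF. \emph{ICLR}, 2025.
\bibitem{ye} C.~Ye et al. Online iterative reinforcement learning from human feedback with general preference model. \emph{NeurIPS}, 2024.
\bibitem{zanette} A.~Zanette, K.~Dong, J.~Lee, and E.~Brunskill. Design of experiments for stochastic contextual linear bandits. \emph{NeurIPS}, 2021.
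\bibitem{zcj} Y.~Zhang, C.~Chen, and N.~Jiang. Beyond pessimism: Offline learning in KL-regularized games. arXiv:2604.06738, 2026.
\bibitem{inpo} Y.~Zhang et al. Iterative Nash policy optimization: Aligning LLMs with general preferences via no-regret learning. \emph{ICLR}, 2025.
\end{thebibliography}

\appendix

\section{Theoretical analysis}

\subsection{Problem setup}\label{app:setup}

We use the standard facts that $H$ is a metric and that $H^2\le\min\{2,\KL\}$. If $\TV_x$ denotes total variation distance at the prompt $x$, then also $\E_x\TV_x^2\le\min\{H^2,\KL/2\}$. Since $\|f\|_{(2)}^2=\E_x\max_{y,y'}\Delta f(x,y,y')^2$, every sampler $\mu$ satisfies
\[
[f]_{i,\mu}\le\|f\|_\mu\le\|f\|_{(2)}\le\osc(f).
\]
For $\nu,\nu'\in\Pi$,
\begin{equation}\label{eq:dual}
|\ip{\nu-\nu'}{f}|\le\|f\|_{(1)},\qquad |\ip{\nu-\nu'}{f}|\le H(\nu,\nu')\,\|f\|_{(2)}.
\end{equation}
The first bound holds by definition. For the second, bound the term at $x$ by $\TV_x\cdot\max_{y,y'}\Delta f(x,y,y')$ and apply Cauchy--Schwarz.

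Antisymmetry gives $\ip{\pi}{g_\pi}=\frac12$, and hence
\[
M(\nu,\pi)=\ip{\nu-\pi}{g_\pi}-R(\nu)+R(\pi)=-M(\pi,\nu),\qquad M(\nu,\pi)\le\tfrac12-R(\nu)+R(\pi).
\]
For any $q$ with full support, $\ip{\nu}{r_q}-R(\nu)=-\beta\KL(\nu\|q)$. The function $g_{\pi^\star}-r_{\pi^\star}$ depends only on $x$, so
\begin{equation}\label{eq:kappa}
M(\pi^\star,\pi)=\kappa(\pi):=\beta\KL(\pi\|\pi^\star).
\end{equation}
From $|P^\star-\frac12|\le\frac12$, Cauchy--Schwarz and Pinsker's inequality,
\begin{equation}\label{eq:bilinear}
|\ip{\nu-\nu'}{g_\pi-g_{\pi'}}|\le2\,\E_x[\TV_x(\nu,\nu')\TV_x(\pi,\pi')]\le\sqrt{\KL(\nu\|\nu')\,\KL(\pi\|\pi')}.
\end{equation}

\begin{proof}[Proof of~\eqref{eq:convert}]
The first inequality holds because $M(\nu,\cdot)$ is convex. For the second, \eqref{eq:kappa} and~\eqref{eq:bilinear} give, for every policy $\nu$,
\[
M(\nu,\pi)=\kappa(\pi)-\kappa(\nu)+\ip{\nu-\pi^\star}{g_\pi-g_{\pi^\star}}\le\Big(1+\frac1{4\beta^2}\Big)\kappa(\pi).
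\]
Thus $\gap(\pi)\le3\kappa(\pi)/\beta^2$. Finally, $\sum_t\kappa(\pi_t)\le\Reg_T$ by~\eqref{eq:kappa}.
\end{proof}

\subsection{Proofs of the lower bounds}\label{app:lower}

In both constructions $\pref$ is uniform. Consider a prompt with $A$ responses at which $\pi^\star\propto e^{u/\beta}$. For any distribution $\pi$ on these responses,
\begin{equation}\label{eq:lb}
\beta\KL(\pi\|\pi^\star)=\beta\sum_y\pi(y)\log\pi(y)-\E_\pi u+\beta\log\sum_ye^{u(y)/\beta}\ge\max u-\E_\pi u-\beta\log A.
\end{equation}
We combine this with $\gap_\Pi(\pi)\ge2\kappa(\pi)$, which follows from~\eqref{eq:kappa}.

\begin{proof}[Proof of Proposition~\ref{prop:sep}]
Take one prompt and the response set $\{0,1\}^d$. For $v\in\{0,1\}^d$ let $\pi_v(y)\propto\exp(-\|y-v\|_1/(4d\beta))$, and let $\Pi$ consist of $\pref$ and all $\pi_v$. This class is log-linear with $\phi(y)=y/\sqrt d$ and $\|\vartheta\|\le1/(4\beta)$. Let $B_v=\{y:\|y-v\|_1\le d/4\}$. Under $\pi_v$ each coordinate differs from $v$ with probability at most $e^{-4}$, so $\pi_v(B_v)\ge\frac12$ by Markov's inequality. Define
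\[
u_v(y)=\frac{\E_{y'\sim\pi_v}\|y'-v\|_1-\|y-v\|_1}{4d},\qquad h_v(y)=\frac{\mathbf 1\{y\in B_v\}}{\pi_v(B_v)},
\]
\[
P_v(y\succ y')=\tfrac12+u_v(y)h_v(y')-h_v(y)u_v(y').
\]
We have $|u_v|\le\osc(u_v)=\frac14$, and $h_v$ takes one nonzero value, which is at most $2$. Hence $P_v\in[0,1]$. Under $P_v$ we have $g_{\pi_v}=\frac12+u_v$, so $\pi_v$ is the equilibrium.

Draw $v$ uniformly. Couple the run of the algorithm with a null run in which all labels are fair coins. The two runs agree until a queried response lies in $B_v$. The null run is independent of $v$, so by Hoeffding's inequality this happens with probability at most $2Te^{-d/8}\le\frac18$. The quantity $\E_{y\sim\hat\pi}\|y-v\|_1/(4d)$ lies in $[0,\frac14]$ and has mean $\frac18$ in the null run. Its mean in the true run is thus at least $\frac3{32}$. By~\eqref{eq:lb}, $\E\kappa(\hat\pi)\ge\frac3{32}-\frac{\log2}{16}>\frac1{20}$.
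\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
We adapt the bandit lower bound of~\cite{auer}. Put
\[
a=\sqrt{GA/(48T)},\qquad \tau=\max\{a,\,4\beta\log A\}\le\tfrac14,\qquad p=a^2/\tau^2\le1.
\]
There are $A$ responses and $G$ informative prompts, each of probability $p/G$. One further prompt has the remaining mass and $P^\star\equiv\frac12$. For $v\in\{1,\dots,A\}^G$ and an informative $x$, let
\[
P_v(y\succ y'|x)=\tfrac12+\tau\big(\mathbf 1\{y=v_x\}-\mathbf 1\{y'=v_x\}\big).
\]
The best response to every policy is $\pi_v(y|x)\propto\exp(\tau\mathbf 1\{y=v_x\}/\beta)$, which is uniform on the extra prompt. So $\pi_v$ is the equilibrium, and it equals $\pi^+$ for every $\pi$ when $\eta=1/\beta$. The class consisting of $\pref$ and all $\pi_v$ therefore has the stated properties.

Fix an informative $x$ and the other coordinates of $v$. Let $\mathbb P_y$ be the law of the run when $v_x=y$, and let $\mathbb P_0$ be its law when all labels at $x$ are fair. Let $N_y$ count the queries at $x$ that involve $y$. Then $\sum_y\E_0N_y\le2Tp/G$, and the chain rule gives $\KL(\mathbb P_0\|\mathbb P_y)\le3\tau^2\E_0N_y$. By Pinsker's and Jensen's inequalities,
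\[
\frac1A\sum_y\E_y\hat\pi(y|x)\le\frac1A+\sqrt{\frac{3\tau^2Tp}{GA}}\le\frac12 .
\]
For uniform $v$, \eqref{eq:lb} now yields $\E\kappa(\hat\pi)\ge p(\tau/2-\beta\log A)\ge p\tau/4$. Therefore
\[
\E\,\gap_\Pi(\hat\pi)\ge\frac{a^2}{2\tau}=\frac12\min\Big\{a,\ \frac{a^2}{4\beta\log A}\Big\}.\qedhere
\]
\end{proof}

\subsection{Proofs of the guarantee for PNPO}\label{app:pnpo}

\subsubsection{Proof of Theorem~\ref{thm:pnpo}}

\paragraph{Proof strategy.}
We use three lemmas, proved in Appendix~\ref{app:aux}. The first is statistical. The second pays for the first call to \textsc{Estimate} in each stage, and the third pays for all later calls.

\begin{lemma}[Estimation]\label{lem:est}
Let Assumptions~\ref{ass:nash} and~\ref{ass:closure} hold. There is an absolute constant $c_0\ge1$ such that, for each $\pi\in\Pi$ and $n\ge1$, the output of $\textsc{Estimate}(\pi,n)$ in mode $i$ satisfies
\[
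\|\hat g-g_\pi\|_{(i)}^2\le c_0D_i(L/n+\xi)
\]
with probability at least $1-\delta/T$.
\end{lemma}

Call $\hat g$ \emph{$\zeta$-accurate for $\pi$} if
\[
|\ip{\nu-\nu'}{\hat g-g_\pi}|\le\zeta+\tfrac\beta4H^2(\nu,\nu')\qquad\text{for all }\nu,\nu'\in\Pi.
\]

\begin{lemma}[One step]\label{lem:step}
Let $\eta=2\beta/(1+4\beta^2)$ and $\theta=\eta\beta$. Suppose $\pi,q\in\Pi$ and $\hat g=r_\pi+\eta^{-1}\log(q/\pi)$ is $\zeta$-accurate for $\pi$. Then for every $\nu\in\Pi$,
\[
\eta M(\nu,q)\le(1-\theta)\KL(\nu\|\pi)-(1-\tfrac34\theta)\KL(\nu\|q)+\eta\zeta.
\]
\end{lemma}

\begin{lemma}[Certificate]\label{lem:cert}
Suppose $\pi\in\Pi$ has $\osc(r_\pi)\le2$, and some $\hat g\in\F_2(\pi)$ is $\zeta$-accurate for $\pi$, where $\zeta\ge\varepsilon$. Then $M(\nu,\pi)\le7\zeta$ for every $\nu\in\Pi$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:pnpo}]
Define
\[
\zeta(n)=\sqrt{c_0D_1(L/n+\xi)}\ \text{ in mode 1},\qquad \zeta(n)=c_0D_2(L/n+\xi)/\beta\ \text{ in mode 2}.
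\]
In both modes $\zeta(n)$ is decreasing and at least $\varepsilon$. There are at most $T$ calls. By Lemma~\ref{lem:est}, \eqref{eq:dual} and the AM--GM inequality, with probability at least $1-\delta$ every completed call with parameter $n$ returns a $\zeta(n)$-accurate function. We work on this event. Let $S$ be the sum of $n\zeta(n)$ over all completed calls.

Let $0,\dots,K$ be the stages that make a query, and put $\theta=\eta\beta$ and $a_k=(1+\theta/4)^k$. We have $\frac25\beta^2\le\theta\le\frac25$ and $a_{K-1}\le T$, so $K+1=O(\beta^{-2}\log T)$.

The update can be written as $r_{\pi^{(k+1)}}=(1-\theta)r_{\pi^{(k)}}+\theta\hat g$. By induction, $\osc(r_{\pi^{(k)}})\le2$. Since $\min_yr_\pi(x,y)\le0$ for every $\pi$ and $x$, this gives $R(\pi^{(k)})\le2$ and $M(\nu,\pi^{(k)})\le\frac52-R(\nu)$. It therefore suffices to treat a comparator $\nu\in\Pi$ with $R(\nu)\le\frac52$.

\emph{First calls.} Let $t_k\le2n_k$ be the number of rounds spent in the first call of stage $k$, and let $b_k=\min\{t_k,2a_k\}$. Then $0\le t_k-b_k\le2$. For $k<K$ we have $b_k=2a_k$, so
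\[
b_{k+1}(1-\theta)\le b_k(1+\tfrac\theta4)(1-\theta)\le b_k(1-\tfrac34\theta).
\]
The fit that produced $\pi^{(k)}$ is $\zeta(n_{k-1})$-accurate. Apply Lemma~\ref{lem:step} to it, multiply by $b_k/\eta$, and sum over $k$. The KL terms telescope:
\[
\sum_{k=1}^Kb_kM(\nu,\pi^{(k)})\le\frac{2a_1}{\eta}\KL(\nu\|\pref)+\sum_{k=1}^Kb_k\zeta(n_{k-1})\le\frac{10}{\theta}+4S.
\]
Here we used $a_1\le2$ and $b_k\le4n_{k-1}$. The weight $b_0\le2$ and the excesses $t_k-b_k$ add at most $5(K+2)$.

\emph{Later calls.} A later call has some parameter $2n$ and lasts at most $4n$ rounds. It follows a completed call for the same policy, with parameter $n$, that returned a member of $\F_2$. By Lemma~\ref{lem:cert} it contributes at most $28n\zeta(n)$. Together with the first calls, this gives
\[
\Reg_T\le32S+O(\beta^{-2}\log T).
\]

\emph{Bounding $S$.} The parameters of the completed calls sum to at most $T$, and each stage has $O(\log T)$ calls. In mode~2 we obtain $S=O(D_2\beta^{-1}((K+1)L\log T+T\xi))$, which proves the claim.

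In mode~1, let $T_k$ be the length of stage $k$. The parameters double within a stage, so over its completed calls $\sum\sqrt n=O(\sqrt{T_k})$. By Cauchy--Schwarz, $S=O(\sqrt{D_1L(K+1)T}+T\sqrt{D_1\xi})$. Since also $\Reg_T\le\frac52T$, the term $\beta^{-2}\log T$ may be replaced by $\min\{T,\beta^{-2}\log T\}\le\beta^{-1}\sqrt{T\log T}$. This proves the claim.
\end{proof}

\subsubsection{Auxiliary lemmas}\label{app:aux}

\begin{lemma}[The plan]\label{lem:plan}
If $f=c\psi$ with $\psi\in\Psi$ and $0<c\le1/\eta$, then $\|f\|_{(i)}^2\le D_i(\xi+\|f\|_{\bar\mu}^2)$.
\end{lemma}

\begin{proof}
Let $v_k$ be the maximum value in~\eqref{eq:plan}. We claim that $\sum_kv_k\le D_i$. In mode~1 this follows from the definition of $D_1$. In mode~2, draw $z_k\sim\mu_k$ independently. Independence and Jensen's inequality give
\[
\frac{\|\psi_k\|_{\mu_k}^2}{\lambda+\sum_{s<k}\|\psi_k\|_{\mu_s}^2}\le\E\,\frac{\Delta\psi_k(z_k)^2}{\lambda+\sum_{s<k}\Delta\psi_k(z_s)^2},
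\]
and summing proves the claim. (The same inequality shows $D_1\le2D_2$.) The sequence $v_k$ is nonincreasing, so $v_m\le D_i/m$. Hence $\|\psi\|_{(i)}^2\le D_i(\lambda/m+\|\psi\|_{\bar\mu}^2)$ for all $\psi\in\Psi$. Multiply by $c^2$.
\end{proof}

\begin{lemma}[Least squares]\label{lem:ls}
Let $\F$ be a nonempty finite class of functions with $\osc(f)\le2$, and let $\hat f$ be its fit to $n$ samples from $\mu$ against $\pi$. With probability at least $1-\delta'$,
\[
\|\hat f-g_\pi\|_\mu^2\le3\min_{f\in\F}\|f-g_\pi\|_\mu^2+O\Big(\frac{\log(2|\F|/\delta')}{n}\Big).
\]
\end{lemma}

\begin{proof}
The excess loss of $f$ over $g_\pi$ is $X_f=(\Delta f-\Delta g_\pi)(\Delta f+\Delta g_\pi-2Z)$. It satisfies $|X_f|\le15$, $\E X_f=\|f-g_\pi\|_\mu^2$ and $\E X_f^2\le25\,\E X_f$. By Bernstein's inequality and a union bound, for every $f$ the sample mean of $X_f$ is within $\frac12\E X_f+O(\log(2|\F|/\delta')/n)$ of $\E X_f$. The claim follows because $\hat f$ minimizes the sample mean.
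\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
Write $g=g_\pi$, $\F_a=\F_a(\pi)$ and $s=\sqrt{L/n+\xi}$. We first find $f^\circ\in\F_1\cup\F_2$ with $\|f^\circ-g\|_{(2)}^2\le2\varepsilon$. If $\KL(\pi^\star\|\pi)\le\varepsilon$, take $f^\circ=r_{\pi^\star}$. Then $\osc(f^\circ)\le1$ and
\[
\|f^\circ-g\|_{(2)}^2=\|g_{\pi^\star}-g_\pi\|_{(2)}^2\le4\,\E_x\TV_x(\pi^\star,\pi)^2\le2\varepsilon.
\]
Otherwise take $f^\circ=r_\pi+\eta^{-1}\log(q/\pi)$ with $q$ from Assumption~\ref{ass:closure}. Up to a function of $x$, $f^\circ-g=\eta^{-1}\log(q/\pi^+)$. So $\osc(f^\circ-g)\le\sqrt\varepsilon$ and $\osc(f^\circ)\le2$.

Apply Lemma~\ref{lem:ls} to each fit with $\delta'=\delta/(3T)$, conditioning on the first sample for the last fit. Choose $a,b\in\{1,2\}$ with $f^\circ\in\F_a$ and $\hat g\in\F_b$. Comparing $\hat g$ with $f^\circ$ shows that $\|\hat g-g\|_{\bar\mu}$ and $\|\hat g-g\|_{\mu^\circ}$ are $O(s)$. Comparing $f_a$ with $f^\circ$, and $f_b$ with $\hat g$, then shows that $\|f_a-g\|_{\bar\mu}$ and $\|f_b-g\|_{\bar\mu}$ are $O(s)$.

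Two members of the same class differ by $\eta^{-1}\psi$ or $\beta\psi$ for some $\psi\in\Psi$. Since $\beta\le1/\eta$, Lemma~\ref{lem:plan} gives
\[
\|f_a-f^\circ\|_{(i)}+\|\hat g-f_b\|_{(i)}=O(\sqrt{D_i}\,s).
\]
If $a=b$, then $f_a-f_b=0$. If $a\ne b$, then $\mu^\circ$ is a witness for $f_a-f_b$, so
\[
\|f_a-f_b\|_{(i)}=[f_a-f_b]_{i,\mu^\circ}\le\|f_a-f^\circ\|_{(i)}+\|f^\circ-\hat g\|_{\mu^\circ}+\|\hat g-f_b\|_{(i)}=O(\sqrt{D_i}\,s).
\]
The triangle inequality along $\hat g,f_b,f_a,f^\circ,g$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
We have $\log(q/\pref)=(1-\theta)\log(\pi/\pref)+\eta\hat g$. Hence every policy $u$ satisfies
\[
\KL(u\|q)=\eta R(u)+(1-\theta)\KL(u\|\pi)-\eta\ip{u}{\hat g}.
\]
Subtracting the case $u=q$ from the case $u=\nu$ gives
\begin{align*}
\eta M(\nu,q)={}&(1-\theta)\big[\KL(\nu\|\pi)-\KL(q\|\pi)\big]-\KL(\nu\|q)\\
&+\eta\ip{\nu-q}{g_q-g_\pi}+\eta\ip{\nu-q}{g_\pi-\hat g}.
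\end{align*}
By~\eqref{eq:bilinear} and the AM--GM inequality, the first term on the second line is at most
\[
(1-\theta)\KL(q\|\pi)+\frac{\eta^2}{4(1-\theta)}\KL(\nu\|q).
\]
Since $\eta/(1-\theta)=2\beta/(1+2\beta^2)\le2\beta$, the last coefficient is at most $\theta/2$. By accuracy, the second term on that line is at most $\eta\zeta+\frac\theta4\KL(\nu\|q)$. Adding these bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cert}]
Write $\hat g=r_q$ with $\KL(q\|\pi)\le\varepsilon$. For all $t>0$,
\[
t\log t-t+1\le(1+\max\{0,\log t\})(t-1-\log t).
\]
For $t\le1$ this is the inequality $\log t\le2(t-1)/(t+1)$. For $t=e^u\ge1$ it is $e^u\ge1+u+u^2/2$. Take $t=\pi/q$ and average under $q$. Since $\log(\pi/q)\le\osc(\log(\pi/q))\le4/\beta$, we get $\beta\KL(\pi\|q)\le(\beta+4)\KL(q\|\pi)\le5\varepsilon$. Also $H^2(\nu,\pi)\le2\KL(\nu\|q)+2\varepsilon$. Therefore
\[
M(\nu,\pi)=\beta\KL(\pi\|q)-\beta\KL(\nu\|q)+\ip{\nu-\pi}{g_\pi-r_q}\le5\varepsilon+\zeta+\tfrac12\varepsilon\le7\zeta.\qedhere
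\]
\end{proof}

\subsection{Proofs of the guarantees for HNPO}\label{app:hnpo}

Both theorems follow from the next lemma. Let $\E_k$ denote expectation given the first $k-1$ steps and $\pi_k$.

\begin{lemma}[Self-play with a Hellinger bonus]\label{lem:hedge}
Let Assumption~\ref{ass:nash} hold. Let $0<\gamma\le1/6$ and $b\ge0$, and suppose that $\gamma\le\beta/512$ or $b\ge18\gamma$. Suppose also that, for all $k$ and all $\nu\in\Pi_0$,
\begin{equation}\label{eq:cond}
\big|\E_kU_k(\nu)-\ip{\nu-\pi_k}{g_{\pi_k}}\big|+4\gamma\,\E_kU_k(\nu)^2\le\tfrac\beta8H^2(\nu,\pi_k)+b.
\end{equation}
Then with probability at least $1-\delta$, for all $N$,
\[
\max_{\nu\in\Pi}\sum_{k=1}^NM(\nu,\pi_k)\le12Nb+\frac{8\ell}{\gamma},\qquad \ell=\log\frac{2|\Pi|}{\delta}.
\]
\end{lemma}

\begin{proof}
\emph{Reductions.} From $0\le M(\pi^\star,\pref)\le\frac12-R(\pi^\star)$ we get $\pi^\star\in\Pi_0$. If $\nu\in\Pi\setminus\Pi_0$, then $M(\nu,\pi)-M(\pi^\star,\pi)\le1-R(\nu)+R(\pi^\star)<0$ for every $\pi$. So the maximum is attained in $\Pi_0$. On $\Pi_0$ we have $\kappa\le2$ by~\eqref{eq:kappa}. Clipping satisfies $|\bar U_k-U_k|\le2\gamma U_k^2$ and $\bar U_k^2\le U_k^2$, so
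\begin{equation}\label{eq:clip}
\big|\E_k\bar U_k(\nu)-\ip{\nu-\pi_k}{g_{\pi_k}}\big|+2\gamma\,\E_k\bar U_k(\nu)^2\le\tfrac\beta8H^2(\nu,\pi_k)+b.
\end{equation}

\emph{Shifted scores.} For $\nu,\pi\in\Pi_0$ define
\[
Q(\nu,\pi)=R(\pi)-R(\nu)+\tfrac\beta8H^2(\nu,\pi)-\tfrac34\kappa(\pi),\qquad Y_k(\nu)=\bar U_k(\nu)+Q(\nu,\pi_k).
\]
The score $Y_k$ differs from the score in Algorithm~\ref{alg:hnpo} by a term that does not depend on $\nu$, so it generates the same weights. We have $|Q|\le3$ and hence $\gamma|Y_k|\le1$.

Put $s(\nu)=\sqrt{\KL(\nu\|\pi^\star)}$. On $\Pi_0$ we have $\kappa\le\sqrt{2\kappa}\le\sqrt2\,s$ and $H^2(\nu,\pi)\le\sqrt2\,(s(\nu)+s(\pi))$. By~\eqref{eq:kappa} and~\eqref{eq:dual},
\[
|R(\nu)-R(\pi^\star)|=|\kappa(\nu)+\ip{\nu-\pi^\star}{g_{\pi^\star}}|\le(\sqrt2+1)s(\nu).
\]
These bounds give $|Q(\nu,\pi)|\le4(s(\nu)+s(\pi))$.

Condition on the first $k-1$ steps, draw $\nu\sim w_k$ independently of step $k$, and let $\bar\kappa=\E\kappa(\pi_k)$. By the hypothesis on $\gamma$ and $b$,
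\[
2\gamma\,\E Q(\nu,\pi_k)^2\le\min\{128\gamma\bar\kappa/\beta,\ 18\gamma\}\le\tfrac14\bar\kappa+b.
\]
Antisymmetry gives $\E M(\nu,\pi_k)=0$. Since $H$ is a Euclidean distance between square roots and $\nu,\pi_k$ are i.i.d., $\E H^2(\nu,\pi_k)\le2\,\E H^2(\pi_k,\pi^\star)\le2\bar\kappa/\beta$. Using $e^u\le1+u+u^2$ for $|u|\le1$, and then~\eqref{eq:clip}, we obtain
\begin{align*}
\E e^{\gamma Y_k(\nu)}
&\le1+\gamma\,\E\big[\bar U_k(\nu)+2\gamma\bar U_k(\nu)^2+Q(\nu,\pi_k)+2\gamma Q(\nu,\pi_k)^2\big]\\
&\le1+\gamma\,\E\big[M(\nu,\pi_k)+\tfrac\beta4H^2(\nu,\pi_k)-\tfrac34\kappa(\pi_k)\big]+\gamma\big(\tfrac14\bar\kappa+2b\big)\\
&\le1+2\gamma b.
\end{align*}

\emph{Upper bound on the scores.} Let $W_N=|\Pi_0|^{-1}\sum_{\nu\in\Pi_0}\exp(\gamma\sum_{k\le N}Y_k(\nu))$. Then $W_k/W_{k-1}=\sum_\nu w_k(\nu)e^{\gamma Y_k(\nu)}$. So $W_Ne^{-2\gamma bN}$ is a nonnegative supermartingale that starts at $1$. By Ville's maximal inequality, with probability at least $1-\delta/2$,
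\[
\sum_{k\le N}Y_k(\nu)\le2Nb+\ell/\gamma\qquad\text{for all }N\text{ and all }\nu\in\Pi_0.
\]

\emph{Lower bound on the scores.} For fixed $\nu$ we have $\E_ke^{-\gamma\bar U_k(\nu)}\le\exp(-\gamma\E_k\bar U_k(\nu)+\gamma^2\E_k\bar U_k(\nu)^2)$. Apply Ville's inequality, a union bound over $\Pi_0$, and~\eqref{eq:clip}. The bonus in $Q$ cancels the Hellinger term in~\eqref{eq:clip}. Hence, with probability at least $1-\delta/2$,
\[
\sum_{k\le N}Y_k(\nu)\ge\sum_{k\le N}\big(M(\nu,\pi_k)-\tfrac34\kappa(\pi_k)\big)-Nb-\ell/\gamma\qquad\text{for all }N\text{ and all }\nu\in\Pi_0.
\]

Let $X_N$ be the maximum in the statement. By~\eqref{eq:kappa}, $\sum_{k\le N}\kappa(\pi_k)\le X_N$. The two bounds therefore give $X_N\le\frac34X_N+3Nb+2\ell/\gamma$, which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cov}]
The estimator~\eqref{eq:iw} is unbiased. Pointwise, $(\sqrt\nu+\sqrt{\pi_k})^2\le4C(x)\mu_\Pi$. Therefore
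\[
\E_kU_k(\nu)^2=\frac14\,\E_x\sum_y\frac{(\nu-\pi_k)^2}{\mu_\Pi}\le\E_x\Big[C(x)\sum_y(\sqrt\nu-\sqrt{\pi_k})^2\Big]\le\min\{C\,H^2(\nu,\pi_k),\ 2\bar C\}.
\]
For $\gamma=\beta/(512C)$, condition~\eqref{eq:cond} holds with $b=0$. Lemma~\ref{lem:hedge} then gives $\Reg_T\le4096\,C\ell/\beta$ for all $T$.

For the second stepsize, \eqref{eq:cond} holds with $b=18\gamma\bar C$. If $\gamma<1/6$, the lemma gives $\Reg_T\le224\sqrt{\bar C\ell T}$. Otherwise $T\le36\ell$, and $M(\nu,\pi_k)\le2$ gives $\Reg_T\le2T\le12\sqrt{\ell T}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ml}]
If $T<24L$, output $\pref$. Its gap is at most $1$, so both bounds hold. Otherwise set
\[
\sigma^2=(c_0+9)D_i(L+T\xi),\qquad J=\Big\lfloor\log_2\frac{T}{6L}\Big\rfloor,\qquad N=\Big\lfloor\frac{T}{12J}\Big\rfloor .
\]
Then $2\le J\le2L$, so $N\ge T/(24J)$. Also $2^{-J}\le12L/T$.

\emph{Number of queries.} The costs of the steps are independent. Each lies in $[0,3\cdot2^J]$ and has mean at most $3J$. Apply the Chernoff method with $e^u\le1+2u$ on $[0,1]$. With probability at least $1-e^{-L}\ge1-\delta/2$, the total cost is at most $6JN+3\cdot2^JL\le T$.

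\emph{Bias and variance.} We always have $\|\hat g_j-g_{\pi_k}\|_{(i)}\le3$. Hence Lemma~\ref{lem:est} gives, for $1\le j\le J$,
\[
\E_k\|\hat g_j-g_{\pi_k}\|_{(i)}^2\le c_0D_i(2^{-j}L+\xi)+9/T\le\sigma^22^{-j}.
\]
The final bound also holds for $j=0$, since $\osc(g_{\pi_k})\le1$. Let $\omega=1$ in mode~1 and $\omega=H(\nu,\pi_k)$ in mode~2. The expectation of~\eqref{eq:ml} telescopes to $\E_k\ip{\nu-\pi_k}{\hat g_J}$. By~\eqref{eq:dual}, its bias is at most $\sigma2^{-J/2}\omega$, and
\[
\E_kU_k(\nu)^2\le\sum_{j=1}^J2^j\cdot2\sigma^2(2^{-j}+2^{1-j})\,\omega^2=6J\sigma^2\omega^2 .
\]
So the left side of~\eqref{eq:cond} is at most $\sigma2^{-J/2}\omega+24\gamma J\sigma^2\omega^2$.

\emph{Stepsizes.} Take
\begin{align*}
\gamma&=\frac1\sigma\sqrt{\frac LT},& b&=\sigma2^{-J/2}+24\gamma J\sigma^2&&\text{in mode 1},\\
\gamma&=\frac{\beta}{384J\sigma^2},& b&=\frac{4\sigma^22^{-J}}{\beta}&&\text{in mode 2}.
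\end{align*}
In mode~1, \eqref{eq:cond} is immediate, $\gamma\le1/6$ and $b\ge18\gamma$. In mode~2, $\gamma\le\beta/512$, and~\eqref{eq:cond} follows from $\sigma2^{-J/2}\omega\le\frac\beta{16}\omega^2+b$ and $24\gamma J\sigma^2=\frac\beta{16}$. Lemma~\ref{lem:hedge} with confidence $\delta/2$, together with convexity of $M(\nu,\cdot)$, gives
\[
\gap_\Pi(\bar\pi)\le24b+\frac{16L}{\gamma N}.
\]
This is $O(J\sigma\sqrt{L/T})$ in mode~1 and $O(J^2\sigma^2L/(\beta T))$ in mode~2. Since $J=O(\log T)$, both bounds follow.
\end{proof}

\end{document}
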